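\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\hN}{^{(N)}}
\newcommand{\hI}{^{(\mathrm{I})}}
\newcommand{\hII}{^{(\mathrm{II})}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MEAN}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\COV}{\mathbb{C}\mathrm{ov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\slow}{1_{\{\alpha\le 1\}}}
\newcommand{\fast}{1_{\{\alpha\ge 1\}}}
\newcommand{\vb}{\vspace{3mm}}

\title{Functional central limit theorems for Markov-modulated\\ infinite-server systems: a proof without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
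\maketitle

\begin{abstract}
\noindent
This paper revisits the Markov-modulated M/M/$\infty$ queue, started empty and driven by a finite irreducible background chain, when the arrival rates are multiplied by $N$ and the generator of the chain by $N^\alpha$. We give a short proof of the functional central limit theorems of Blom, De Turck and Mandjes, for both of their service models and every $\alpha>0$. The proof fixes the path of the background process. The mean of the queue then solves a linear differential equation, whose limit follows from an integration by parts. The fluctuations around this mean are tight because the arrivals and the departures each form a Poisson process. No martingales and no convergence theory for stochastic integrals are needed. The only functional limit theorems taken as given are Donsker's theorem and its version for the Poisson process.
\end{abstract}

\section{Introduction}

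The object of this paper is an infinite-server queue whose rates are set by an irreducible continuous-time Markov chain $J$ with finitely many states, the \emph{background process}. Each state $i$ carries a Poisson arrival rate $\lambda_i$ and a service rate $\mu_i$. Exact results for such queues are mostly recursions for moments \cite{DAURIA,OP}, which has motivated the study of scaling limits. In the scaling considered here, the arrival rates are multiplied by $N$ and the chain runs $N^\alpha$ times faster, with $\alpha>0$ fixed and $N\to\infty$.

The service rates can act in two ways.
\begin{itemize}
\item[$\circ$] In Model {\sc i}, every job in the system at time $t$ has hazard rate $\mu_{J(t)}$.
\item[$\circ$] In Model {\sc ii}, a job that arrives at time $s$ keeps the hazard rate $\mu_{J(s)}$ until it leaves.
\end{itemize}
Central limit theorems at a fixed time were obtained in \cite{PEIS}, and a functional central limit theorem ({\sc fclt}) for equal service rates in \cite{ABMTT}. Blom, De Turck and Mandjes \cite[Thms.\ 5.1 and 6.1]{BDM} established the {\sc fclt} for both models, with the system initially empty. The limit is Gaussian. It reflects the noise of the background process if $\alpha<1$, the Poisson noise if $\alpha>1$, and both if $\alpha=1$.

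\vb

The proofs known to us rest on the martingale central limit theorem. In \cite{BDM} the queue is written as the solution of a stochastic differential equation with two noise terms. One is handled by a limit theorem for randomly weighted integrals of the chain, imported from \cite{MMOU}. The other is a martingale, whose quadratic variation is found from a law of large numbers for the queue. For $\alpha=1$ the two terms must moreover converge jointly. Jansen, Mandjes, De Turck and Wittevrongel \cite{JMDW} treat the more general case of networks. They prove a fluid limit, show that the queue is asymptotically equivalent to a process with averaged drift, and apply a convergence theorem for stochastic integrals \cite{JANSEN}, which relies on predictable uniform tightness. The general multiscale method of Kang, Kurtz and Popovic \cite{KKP} corrects the process by the solution of a Poisson equation, bounds the resulting error terms, and averages the quadratic variation of the corrected martingale. See \cite{SEN,SPREIJ} for related models.

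\vb

Our contribution is a proof of the theorems of \cite{BDM} that does without this machinery. By Skorokhod's representation, it suffices to consider \emph{deterministic} background paths whose normalized occupation times converge. Two observations then finish the argument. First, the mean of the queue is Lipschitz, uniformly in the background path, so its convergence is a matter of calculus. Second, the number of jobs is the difference of two Poisson processes. These are dependent, but dependence is irrelevant for tightness. All $\alpha>0$ are treated at once, the independence of the two noises for $\alpha=1$ is automatic, and Model {\sc ii} reduces to Model {\sc i}.

The separate ingredients are classical. The description of an infinite-server queue by a planar Poisson process, and the Poisson character of its departures, can be found in \cite{EMW}. Conditioning on the background process is used in \cite{DAURIA}, and in \cite{BDM} to compute covariances. The split into a conditional mean and Poisson noise is standard for Cox processes \cite{GRANDELL}. Closest in spirit is the work of Honnappa, Liu, Tindel and Yip \cite{HLTY}, who use the planar Poisson process to obtain limits for Cox/G$_t$/$\infty$ queues along a fixed path of a fast environment. The limit of the conditional mean is an instance of Khasminskii's normal deviations from an averaged equation \cite{KHAS}, and the importance of controlling the variation of the integrand is stressed in \cite{JANSEN}. Finally, job types are used for Model {\sc ii} in \cite{BDM}, and are viewed as Model {\sc i} queues in \cite{JMDW}.

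Section 2 fixes the notation and states the standard facts that we use. Section 3, on fixed background paths, is the core of the proof. The {\sc fclt}s for Models {\sc i} and {\sc ii} are deduced in Sections 4 and 5.

\section{Notation, preliminaries}

The chain $J$ has state space $\{1,\ldots,d\}$, generator $Q=(q_{ik})$ and invariant distribution $\bs\pi$, which is also the law of $J(0)$. Vectors are columns, $\bs e_i$ is the $i$-th unit vector, and $\bs 1$ is the all-ones vector. The deviation matrix $D$ and the matrix $\Sigma$ are
\[
D:=\int_0^\infty\big(e^{Qt}-\bs 1\bs\pi\tr\big)\,\dd t,\qquad
\Sigma:=\diag\{\bs\pi\}D+D\tr\diag\{\bs\pi\}.
\]
The rates form vectors $\bs\lambda,\bs\mu\in[0,\infty)^d$, with averages $\lambda_\infty:=\bs\pi\tr\bs\lambda$ and $\mu_\infty:=\bs\pi\tr\bs\mu$. As the formulae of \cite{BDM} require, $\mu_\infty>0$ in Model {\sc i}, and all $\mu_i>0$ in Model {\sc ii}.

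The $N$-th system has background process $J\hN(t):=J(N^\alpha t)$. Given its path, jobs arrive as a Poisson process of rate $N\lambda_{J\hN(t)}$ and leave independently of each other, with the hazard rates of the model at hand. The number of jobs at time $t$ is $M\hN(t)$, and $M\hN(0)=0$. We study
\[
\tilde M\hN(t):=N^{-\beta}\big(M\hN(t)-N\varrho(t)\big),\qquad \beta:=\max\{1,2-\alpha\}/2 .
\]
The centering $\varrho(t)$, and the covariance $v(t,u)$ of the limit at times $t$ and $t+u$ (for $t,u\ge0$), are as follows.
\begin{itemize}
\item[$\circ$] In Model {\sc i}, the centering is $\varrho\hI(t):=(\lambda_\infty/\mu_\infty)(1-e^{-\mu_\infty t})$. With $\bs c(s):=\bs\lambda-\bs\mu\varrho\hI(s)$,
\begin{equation}\label{vI}
\begin{aligned}
v\hI(t,u)&:=e^{-\mu_\infty u}\big(\varsigma\hI(t)\slow+\varrho\hI(t)\fast\big),\\
\varsigma\hI(t)&:=\int_0^t e^{-2\mu_\infty(t-s)}\,\bs c(s)\tr\Sigma\,\bs c(s)\,\dd s .
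\end{aligned}
\end{equation}
In \cite{BDM}, $\bs c\tr\Sigma\bs c$ appears in the equivalent form $2\bs\pi\tr\diag\{\bs c\}D\,\diag\{\bs c\}\bs 1$.
\item[$\circ$] In Model {\sc ii}, the centering is $\sum_i\varrho_i\hII(t)$, where $\varrho_i\hII(t):=(\pi_i\lambda_i/\mu_i)(1-e^{-\mu_it})$, and
\begin{equation}\label{vII}
\begin{aligned}
v\hII(t,u)&:=\sum_{i=1}^d e^{-\mu_iu}\big(\varsigma_i\hII(t)\slow+\varrho_i\hII(t)\fast\big),\\
\varsigma_i\hII(t)&:=\sum_{k=1}^d\frac{\lambda_i\lambda_k\Sigma_{ik}}{\mu_i+\mu_k}\big(1-e^{-(\mu_i+\mu_k)t}\big).
\end{aligned}
\end{equation}
\end{itemize}

We write $\Rightarrow$ for weak convergence in the Skorokhod $J_1$ topology on $[0,\infty)$. Convergence to a continuous path in this topology is locally uniform, so addition is continuous at continuous paths. Let $w_T(x,\delta)$ be the supremum of $|x(t)-x(s)|$ over $s,t\in[0,T]$ with $|t-s|\le\delta$. We use four standard facts.
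\begin{itemize}
\item[(a)] C\`adl\`ag processes $X_N$ converge weakly to a process with continuous paths if and only if their finite-dimensional distributions converge and
\begin{equation}\label{mod}
\lim_{\delta\downarrow0}\limsup_{N\to\infty}\PROB\big(w_T(X_N,\delta)>\varepsilon\big)=0\qquad\text{for all }T,\varepsilon>0;
\end{equation}
see \cite[Sections 13 and 16]{BILL}.
\item[(b)] If $P$ is a unit-rate Poisson process, then $\hat P_N(t):=N^{-1/2}(P(Nt)-Nt)$ converges weakly to a Brownian motion \cite[Section 14]{BILL}. In particular, $\hat P_N$ satisfies \eqref{mod}.
\item[(c)] Attaching independent marks to the points of a Poisson process, with laws that may depend on the point, yields a Poisson process on the product space. For a Poisson process with points $x$ and intensity measure $\nu$, Campbell's formula $\MEAN\exp(\ii\sum_x\varphi(x))=\exp\int(e^{\ii\varphi}-1)\,\dd\nu$ holds for every real $\nu$-integrable $\varphi$ \cite[Sections 3.2 and 5.2]{KINGMAN}.
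\item[(d)] With $\bs B$ a centered Brownian motion with covariance matrix $\Sigma$,
\begin{equation}\label{occ}
\bs G\hN:=N^{\alpha/2}\int_0^\cdot\big(\bs e_{J\hN(s)}-\bs\pi\big)\,\dd s\ \Rightarrow\ \bs B .
\end{equation}
\end{itemize}
Fact (d) is the classical {\sc fclt} for a finite Markov chain \cite{BHAT}, and it does not involve the queue. For completeness, Appendix A derives it from Donsker's theorem.

\section{The queue along a fixed background path}

In this section we consider Model {\sc i} with $J\hN$ replaced by a deterministic right-continuous path $j_N$ that has finitely many jumps in bounded intervals. Our only assumption is that, for some function $\bs g$,
\begin{equation}\label{ass}
\bs g_N:=N^{\alpha/2}\int_0^\cdot\big(\bs e_{j_N(s)}-\bs\pi\big)\,\dd s\ \to\ \bs g\qquad\text{locally uniformly.}
\end{equation}
Then $\bs g$ is continuous and $\bs g(0)=\bs 0$. We fix an arbitrary $T>0$, write $\|\cdot\|$ for the supremum over $[0,T]$ of the Euclidean norm, and let $C$ denote constants that depend only on $T$ and the rates. Derivatives are taken away from the jumps of $j_N$.

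\subsection{Explicit formulae}

A job that arrives at time $s$ is still present at time $t\ge s$ with probability $S_N(s,t):=\exp(-\int_s^t\mu_{j_N(r)}\dd r)$. By (c), the pairs (arrival time, departure time) form a Poisson process on $[0,\infty)\times[0,\infty]$. Denote its intensity measure by $N\nu_N$. Then $M\hN(t)$ is the number of points in $R_t:=[0,t]\times(t,\infty]$, and
\begin{equation}\label{rect}
m_N(t):=\nu_N(R_t)=\int_0^t\lambda_{j_N(s)}S_N(s,t)\,\dd s,\qquad
\nu_N(R_t\cap R_{t+u})=m_N(t)\,S_N(t,t+u).
\end{equation}
Clearly $0\le m_N(t)\le t\max_i\lambda_i$. Differentiating, we find
\begin{equation}\label{ode}
m_N'=\lambda_{j_N}-\mu_{j_N}m_N=(\bs\lambda-\bs\mu m_N)\tr\bs e_{j_N},
\qquad\text{and hence}\qquad \|m_N\|+\|m_N'\|\le C .
\end{equation}
Centering the queue at its mean $Nm_N$ gives
\begin{equation}\label{split}
\tilde M\hN=N^{1-\alpha/2-\beta}\,y_N+N^{1/2-\beta}\,U_N,
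\end{equation}
where
\[
y_N:=N^{\alpha/2}\big(m_N-\varrho\hI\big),\qquad U_N:=N^{-1/2}\big(M\hN-Nm_N\big).
\]
The two coefficients in \eqref{split} tend to $\slow$ and $\fast$, respectively. It remains to find the limits of $y_N$ and $U_N$.

\subsection{Two limits}

$\rhd$\, We begin with the deterministic function $y_N$. Insert $\bs e_{j_N}=\bs\pi+N^{-\alpha/2}\bs g_N'$ in \eqref{ode} and subtract the equation $(\varrho\hI)'=\lambda_\infty-\mu_\infty\varrho\hI$. This gives $y_N'=-\mu_\infty y_N+(\bs\lambda-\bs\mu m_N)\tr\bs g_N'$ with $y_N(0)=0$, so that
\[
y_N(t)=e^{-\mu_\infty t}\int_0^t\bs f_N\tr\,\dd\bs g_N,\qquad\text{where }\ \bs f_N(s):=e^{\mu_\infty s}\big(\bs\lambda-\bs\mu m_N(s)\big).
\]
Let $\bs f(s):=e^{\mu_\infty s}\bs c(s)$. For continuous $\bs h$ with $\bs h(0)=\bs 0$, we define integrals by parts:
\begin{equation}\label{parts}
\int_0^t\bs f\tr\dd\bs h:=\bs f(t)\tr\bs h(t)-\int_0^t\bs f'(s)\tr\bs h(s)\,\dd s,
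\end{equation}
and likewise for $\bs f_N$. This agrees with the usual integral when $\bs h$ is piecewise continuously differentiable. By \eqref{ode}, both for $\bs f$ and for $\bs f_N$ the integral is bounded on $[0,T]$ by $C\|\bs h\|$.

In particular, $\|y_N\|\le C\|\bs g_N\|$ stays bounded. Therefore $\|m_N-\varrho\hI\|=N^{-\alpha/2}\|y_N\|\to0$, and so $\|\bs f_N-\bs f\|\to0$. For any continuously differentiable $\bs h$ with $\bs h(0)=\bs 0$, the triangle inequality gives
\[
\Big\|\int_0^\cdot\bs f_N\tr\dd\bs g_N-\int_0^\cdot\bs f\tr\dd\bs g\Big\|
\le C\|\bs g_N-\bs h\|+T\,\|\bs f_N-\bs f\|\,\|\bs h'\|+C\|\bs h-\bs g\| .
\]
The right-hand side tends to $2C\|\bs g-\bs h\|$, which is arbitrarily small for suitable $\bs h$. Thus, locally uniformly,
\begin{equation}\label{Phi}
y_N\to\Phi[\bs g],\qquad\text{where }\ \Phi[\bs g](t):=e^{-\mu_\infty t}\int_0^t\bs f\tr\dd\bs g .
\end{equation}

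\vb

\noindent$\rhd$\, We next verify the two conditions in (a) for $U_N$.
\begin{itemize}
\item[$\circ$] \emph{Finite-dimensional distributions.} Take $t_1,\ldots,t_n\in[0,T]$ and $\theta_1,\ldots,\theta_n\in\mathbb R$. The function $\varphi:=\sum_k\theta_k1_{R_{t_k}}$ is bounded and vanishes outside a set of $\nu_N$-measure at most $nC$. Campbell's formula and a Taylor expansion give
\begin{align*}
\MEAN\exp\Big(\ii\sum_k\theta_kU_N(t_k)\Big)
&=\exp\Big(N\int\big(e^{\ii\varphi/\sqrt N}-1-\ii\varphi/\sqrt N\big)\,\dd\nu_N\Big)\\
&=\exp\Big(-\frac12\sum_{k,l}\theta_k\theta_l\,\nu_N(R_{t_k}\cap R_{t_l})+O(N^{-1/2})\Big).
\end{align*}
We have just seen that $m_N(t)\to\varrho\hI(t)$. Moreover, by \eqref{ass},
\[
-\log S_N(t,t+u)=\mu_\infty u+N^{-\alpha/2}\bs\mu\tr\big(\bs g_N(t+u)-\bs g_N(t)\big)\to\mu_\infty u .
\]
In view of \eqref{rect}, the finite-dimensional distributions of $U_N$ converge to those of a centered Gaussian process $U$ with
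\begin{equation}\label{covU}
\COV\big(U(t),U(t+u)\big)=e^{-\mu_\infty u}\varrho\hI(t).
\end{equation}

\item[$\circ$] \emph{Condition \eqref{mod}.} Write $M\hN=A_N-L_N$, where $A_N(t)$ and $L_N(t)$ are the numbers of jobs that have arrived and left by time $t$. They count the points in $[0,t]\times[0,\infty]$ and in $[0,\infty)\times[0,t]$. Both sets increase with $t$, so each of $A_N$ and $L_N$ is an inhomogeneous Poisson process. Their mean functions are $Na_N$ and $N\ell_N$, where
\[
a_N(t):=\int_0^t\lambda_{j_N(s)}\,\dd s,\qquad \ell_N:=a_N-m_N .
\]
Hence $U_N$ is the difference of two processes, one distributed as $\hat P_N\circ a_N$ and the other as $\hat P_N\circ\ell_N$. The functions $a_N$ and $\ell_N$ vanish at $0$ and, by \eqref{ode}, have Lipschitz constant at most $C$ on $[0,T]$. A union bound yields
\[
\PROB\big(w_T(U_N,\delta)>2\varepsilon\big)\le2\,\PROB\big(w_{CT}(\hat P_N,C\delta)>\varepsilon\big),
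\]
so $U_N$ inherits \eqref{mod} from $\hat P_N$.
\end{itemize}
Thus $U_N\Rightarrow U$, where $U$ has continuous paths. Together with \eqref{split} and \eqref{Phi}, this proves the following result.

\begin{prop}\label{fixed}
For Model {\sc i}, started empty and driven by deterministic paths that satisfy \eqref{ass},
\[
\tilde M\hN\Rightarrow\slow\,\Phi[\bs g]+\fast\,U .
\]
Here $U$ is a continuous centered Gaussian process with covariance \eqref{covU}. Its law does not depend on $\bs g$.
\end{prop}

\section{Functional central limit theorem for Model {\sc i}}

We now let the background process be random again. Skorokhod's representation theorem \cite[Thm.\ 6.7]{BILL} states that a weakly convergent sequence in a separable metric space has copies that converge almost surely. By \eqref{occ}, we may therefore take copies of $\bs G\hN$ and $\bs B$ such that $\bs G\hN\to\bs B$ locally uniformly, almost surely. The right derivative of $\bs G\hN$ determines $J\hN$. So we also obtain copies of the processes $J\hN$, and almost every realization of this sequence satisfies \eqref{ass} with $\bs g=\bs B$.

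Take $U$ independent of $\bs B$, and put
\begin{equation}\label{limit}
\tilde M:=\slow\,\Phi[\bs B]+\fast\,U .
\end{equation}
Let $F$ be a bounded continuous functional, and let $\psi_N(j)$ be the expectation of $F(\tilde M\hN)$ when the background path is $j$. Proposition \ref{fixed} says that $\psi_N(J\hN)\to\MEAN(F(\tilde M)\,|\,\bs B)$ almost surely. By bounded convergence,
\begin{equation}\label{average}
\MEAN F(\tilde M\hN)=\MEAN\,\psi_N(J\hN)\to\MEAN F(\tilde M).
\end{equation}
In other words, $\tilde M\hN\Rightarrow\tilde M$.

For $\bs h=\bs B$, formula \eqref{parts} is the Wiener integral of the deterministic function $\bs f$. So $\Phi[\bs B]$ is a continuous centered Gaussian process, with
\[
\COV\big(\Phi[\bs B](t),\Phi[\bs B](t+u)\big)=e^{-\mu_\infty(2t+u)}\int_0^t\bs f(s)\tr\Sigma\,\bs f(s)\,\dd s=e^{-\mu_\infty u}\varsigma\hI(t).
\]
The two terms of \eqref{limit} are independent, so their covariances add up to \eqref{vI}. We have proved \cite[Thm.\ 5.1]{BDM}.

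\begin{theorem}
In Model {\sc i}, started empty, and for every $\alpha>0$, we have $\tilde M\hN\Rightarrow\tilde M$, where $\tilde M$ is the continuous centered Gaussian process whose covariance is the function $v\hI$ of \eqref{vI}.
\end{theorem}

The Ornstein--Uhlenbeck form of the limit can be read off from its covariance. Put
\[
\sigma^2(t):=\slow\,\bs c(t)\tr\Sigma\,\bs c(t)+\fast\big(\lambda_\infty+\mu_\infty\varrho\hI(t)\big).
\]
The derivative of $e^{2\mu_\infty t}v\hI(t,0)$ is $e^{2\mu_\infty t}\sigma^2(t)$. Hence $\tilde M$ has the law of the solution of $\dd X=-\mu_\infty X\,\dd t+\sigma(t)\,\dd W$ with $X(0)=0$, where $W$ is a standard Brownian motion.

\section{Functional central limit theorem for Model {\sc ii}}

Say that a job has type $i$ if it arrives while the background process is in state $i$. Let $M_i\hN(t)$ be the number of such jobs present at time $t$, and let $\tilde M_i\hN:=N^{-\beta}(M_i\hN-N\varrho_i\hII)$. Then $\tilde M\hN=\sum_i\tilde M_i\hN$.

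The process $M_i\hN$ is a Model {\sc i} queue with arrival vector $\lambda_i\bs e_i$ and service vector $\mu_i\bs 1$. For this queue, $\mu_\infty$ becomes $\mu_i$, the centering becomes $\varrho_i\hII$, and $\bs c(s)$ becomes $\lambda_i\bs e_i-\mu_i\varrho_i\hII(s)\bs 1$. Since $\bs 1\tr\bs G\hN=0$, we have $\bs 1\tr\bs B=0$, and so $\Phi[\bs B]$ becomes
\[
Y_i(t):=\lambda_i\int_0^te^{-\mu_i(t-s)}\,\dd B_i(s).
\]
Along a fixed background path, different types arrive in disjoint sets of times, so the $d$ queues are independent. Proposition \ref{fixed} therefore holds for them jointly, with independent noise terms. Averaging over the background path as in \eqref{average}, we obtain
\begin{equation}\label{vector}
\big(\tilde M_i\hN\big)_{i=1}^d\Rightarrow\big(\slow\,Y_i+\fast\,U_i\big)_{i=1}^d .
\end{equation}
Here $\bs B,U_1,\ldots,U_d$ are independent, and $U_i$ is a continuous centered Gaussian process with covariance $e^{-\mu_iu}\varrho_i\hII(t)$.

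The limit in \eqref{vector} is continuous, centered and jointly Gaussian. The sum of the components thus converges to a continuous centered Gaussian process. Finally,
\[
\sum_{k=1}^d\COV\big(Y_k(t),Y_i(t+u)\big)
=e^{-\mu_iu}\sum_{k=1}^d\lambda_i\lambda_k\Sigma_{ik}\int_0^te^{-(\mu_i+\mu_k)(t-s)}\,\dd s
=e^{-\mu_iu}\varsigma_i\hII(t).
\]
Summing over $i$ and adding the contributions of the $U_i$ gives \eqref{vII}. We have proved \cite[Thm.\ 6.1]{BDM}.\footnote{In the arXiv version, the equation reference in that theorem points to the covariance of the unscaled system. The function $v\hII$ named in the theorem is defined in Section 4.2 of \cite{BDM}, and coincides with \eqref{vII}.}

\begin{theorem}
In Model {\sc ii}, started empty, and for every $\alpha>0$, the types converge jointly as in \eqref{vector}. In particular, $\tilde M\hN\Rightarrow\tilde M$, where $\tilde M$ is the continuous centered Gaussian process whose covariance is the function $v\hII$ of \eqref{vII}.
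\end{theorem}

The Markov property of $J$ entered only through \eqref{occ}. Both theorems therefore hold, with the corresponding $\bs\pi$ and $\Sigma$, for any background processes on $\{1,\ldots,d\}$ that have right-continuous step paths and satisfy \eqref{occ}.

\section*{Appendix A}

We recall the usual regenerative proof of \eqref{occ}, which goes back to Doeblin. The case $d=1$ is trivial, so let $d\ge2$. With $n:=N^\alpha$ and $\bs I(t):=\int_0^t(\bs e_{J(s)}-\bs\pi)\,\dd s$, we have $\bs G\hN(t)=n^{-1/2}\bs I(nt)$.

Let $0<\tau_0<\tau_1<\cdots$ be the times at which $J$ jumps into state $1$. For $k\ge1$, put $\Delta_k:=\tau_k-\tau_{k-1}$ and $\bs\xi_k:=\bs I(\tau_k)-\bs I(\tau_{k-1})$. The pairs $(\Delta_k,\bs\xi_k)$ are i.i.d. They have finite second moments, because return times in a finite irreducible chain have exponential tails and $|\bs\xi_k|\le2\Delta_k$. With $\bar\Delta:=\MEAN\Delta_1$, the cycle formula for the invariant distribution reads
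\begin{equation}\label{cycle}
\MEAN\int_{\tau_0}^{\tau_1}\bs e_{J(s)}\,\dd s=\bar\Delta\,\bs\pi ,
\end{equation}
so $\MEAN\bs\xi_1=\bs 0$.

Let $K(t)$ be the number of $k\ge1$ with $\tau_k\le t$. By the strong law and monotonicity, $K(nt)/n\to t/\bar\Delta$ locally uniformly, almost surely. Donsker's theorem and a random change of time \cite[Section 14]{BILL} show that $n^{-1/2}\sum_{k\le K(nt)}\bs\xi_k$ converges weakly to a Brownian motion with covariance matrix $\MEAN(\bs\xi_1\bs\xi_1\tr)/\bar\Delta$. On $[0,T]$, this process differs from $\bs G\hN$ by at most
\[
2n^{-1/2}\Big(\tau_0+\max_{k\le K(nT)+1}\Delta_k\Big).
\]
This bound tends to $0$ almost surely, since $\MEAN\Delta_1^2<\infty$ implies $\Delta_k/\sqrt k\to0$ almost surely.

It remains to identify the covariance matrix. Fix $\bs x\in\mathbb R^d$, and put
\[
\bs b:=\bs x-(\bs\pi\tr\bs x)\bs 1,\qquad
\eta_i:=\MEAN\Big(\int_0^{\tau_0}b_{J(s)}\,\dd s\,\Big|\,J(0)=i\Big).
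\]
Then $\bs\pi\tr\bs b=0$, and $\eta_1=0$ by \eqref{cycle}. Conditioning on the first jump gives $-q_{ii}\eta_i=b_i+\sum_{k\ne i}q_{ik}\eta_k$, that is, $Q\bs\eta=-\bs b$. By the definition of $D$, we have $DQ\bs\eta=(\bs\pi\tr\bs\eta)\bs 1-\bs\eta$. Hence $\bs\eta=D\bs b+(\bs\pi\tr\bs\eta)\bs 1$. The Markov property and \eqref{cycle} now yield
\begin{align*}
\MEAN(\bs x\tr\bs\xi_1)^2
&=2\,\MEAN\int_{\tau_0}^{\tau_1}b_{J(s)}\int_s^{\tau_1}b_{J(r)}\,\dd r\,\dd s
=2\,\MEAN\int_{\tau_0}^{\tau_1}b_{J(s)}\,\eta_{J(s)}\,\dd s\\
&=2\bar\Delta\,\bs b\tr\diag\{\bs\pi\}D\bs b=\bar\Delta\,\bs x\tr\Sigma\bs x ,
\end{align*}
where the last step uses $D\bs 1=\bs 0$ and $\bs\pi\tr D=\bs 0\tr$. This proves \eqref{occ}.

\end{document}
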